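# Optimal Replication-Stable Linear Fusion of Kalman Filters with Known Dynamics and Unknown, Shared Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Kalman filters are correlated by the process noise that affects all of them and by the measurements that some of them share. Both effects are treated here at once. The fusion centre knows an invertible linear motion model, its process noise covariances, the reported covariances and the groups of filters that may share data. All sensors are unknown, and each filter may have made a private update at the fusion time. A bound is called replication-stable if it stays valid when the problem is stacked into any number of identical copies, as the bounds of Covariance Intersection do. One explicit system of linear matrix inequalities is shown to describe, up to closure, all replication-stable weights and bounds. Optimal fusion in this class is thus a semidefinite program, for any number of filters, dimension and horizon. For random walks without shared measurements, the program is also within a factor logarithmic in the horizon of every conservative linear fusion. Its gain over Covariance Intersection can approach the number of filters, which is the largest gain possible.

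## I. Introduction

An upper bound of a family of covariance matrices is an ellipsoid that encloses a union of ellipsoids. Linear fusion maps these ellipsoids to the state space. If the joint covariance of the estimation errors is known, the family has one element and the best map is classical [2]. Otherwise, the achievable accuracy depends on how well the family is described.

Covariance Intersection (CI) [3] admits all correlations, and it is optimal for two estimates [4], [5]. Inverse Covariance Intersection (ICI) [6], [7] admits unknown common information and gives smaller bounds. A suboptimal family of bounds for more estimates is constructed in [8]. The guarantees of ICI do not extend to general dynamical systems; see the discussion in [1].

Ajgl and Straka [1] examine the dual assumption of an unknown common noise, which enters both errors identically. They find that the best single bound is again that of CI. They also point out that neither assumption describes running filters, whose errors contain different multiples of the same noise and whose cross-covariances are not symmetric.

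The methods that do profit from common process noise rely on the local nodes. Noise decompositions [9], [10] and Extended Split Covariance Intersection [11] need the local gains or the components of the errors. The federated filter [12] alters the local models. The robust optimisation framework of [13] starts from a description of the admissible family. If only estimates and covariances are reported, that family is the image of all compatible sensor histories under coupled Riccati recursions, and no tractable description appears to be available.

This paper describes its upper bounds for exact local filters and a known, invertible linear model. Each filter is allowed a private update at the fusion time.

- Theorem 1 characterises the replication-stable bounds by linear matrix inequalities. It covers common process noise, any listed pattern of shared measurements and arbitrarily correlated initial errors. The size is polynomial in the dimension, the horizon and the length of the list.
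- Theorem 2 removes replication for random walks without shared measurements. The loss is at most a factor $93\log_2(2T)$ for horizon $T$, regardless of the dimension and of the number $N$ of filters.
- Propositions 1 and 2 give closed-form improvements of CI. For suitable random walks, the trace is nearly $N$ times smaller than that of any linear fusion valid for unknown common noise. The negative conclusion of [1] therefore does not persist once the process noise covariance is known.

The multipliers used below are of the S-procedure type. That scaling tests can become exact in an enlarged space is known from robust control [14], [15], and the Gaussian averaging in Theorem 2 follows [17]. The main new steps are the elimination of the unknown sensors through Gram matrices and the recovery of worst-case sensors from dual variables.

Section II defines the admissible family. Section III derives the bounds and proves their optimality. Section IV works out special cases, and Section V concludes.

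## II. Problem Formulation

Section II-A fixes the terminology, Section II-B recalls the static families, and Section II-C introduces the dynamical one.

### A. Conservative Fusion

Matrix inequalities are in the Loewner sense. The notation $\langle A,D\rangle=\operatorname{tr}A^{\mathrm T}D$, $|A|^2=\langle A,A\rangle$ and $|A|_D^2=\langle A,DA\rangle$ is used for vectors and matrices alike. The vector of ones is $\mathbf 1$.

Let $e_1,\dots,e_N$, $N\ge2$, be the errors of unbiased estimates of $x\in\mathbb R^n$. Their covariances $P_i>0$ are known, and $Y_i=P_i^{-1}$. The joint covariance $\mathbf P$ lies in an admissible family. A pair of $W=[W_1,\dots,W_N]$ and $B>0$ is *conservative* if $W\mathbf PW^{\mathrm T}\le B$ for all admissible $\mathbf P$. The choice $W=I$ gives joint upper bounds. A pair with $\sum_iW_i=I$ is a *fusion*.

A random vector is called white if it has zero mean and identity covariance. If $\eta$ is white, the covariance of $F\eta$ is at most $B$ exactly when

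$$|F\eta|^2_{B^{-1}}\le|\eta|^2\quad\text{for every value of }\eta. \tag{1}$$

### B. Existing Fusion Rules

For $\omega_i\ge0$ with $\sum_i\omega_i=1$, the CI fusion

$$B_\omega=\Big(\sum_i\omega_iY_i\Big)^{-1},\qquad W_i=\omega_iB_\omega Y_i \tag{2}$$

is conservative for all correlations. Common information means $P_{ij}=P_iJP_j$ for $i\ne j$, with $0\le J\le Y_i$ for all $i$. Common noise in the sense of [1] means $P_{ij}=X$, with $0\le X\le P_i$ for all $i$.

The formulas of CI, of ICI and of [1] share one property. If every $P_i$ is replaced by $I_m\otimes P_i$ and the scalar parameters are kept, they return $I_m\otimes W_i$ and $I_m\otimes B$.

### C. Proposed Family of Correlation

Consider a known linear model with invertible transition matrices. Past instants are indexed by their age $k=0,\dots,T$, where $k=0$ is the fusion time. The state of age $k$, propagated to the fusion time without noise, equals $x+d_k$, where

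$$d_k=\sum_{l=1}^kQ_l^{1/2}w_l,\qquad d_0=0. \tag{3}$$

Here $w=(w_1,\dots,w_T)$ is white and the propagated process noise covariances $Q_l\ge0$ are known.

A finite list of potential *sources* $\alpha$ is given. Each has an age $k_\alpha$ and a nonempty audience $G_\alpha\subseteq\{1,\dots,N\}$, to which it delivers

$$y_\alpha=H_\alpha(x+d_{k_\alpha})+v_\alpha. \tag{4}$$

The noise $v_\alpha$ is normalised to be white. The matrix $H_\alpha$ is unknown, has any number of rows and may be zero. A source is *private* if its audience has one element.

At most one private source of each filter is marked as *initial*. It represents the estimate from which the filter starts. The noises of the initial sources may be mutually correlated in any way. Apart from that, $w$ and all $v_\alpha$ are uncorrelated. The remaining sources are called measurements. **Each filter is assumed to have a private measurement source of age zero.**

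Filter $i$ computes the best linear unbiased estimate of $x$ from the sources in $\mathcal A_i=\{\alpha:i\in G_\alpha\}$. This is the Kalman filter in information form. The *admissible family* consists of all $\mathbf P$ obtained in this way whose diagonal blocks are the reported $P_i$.

Using only the private measurements of age zero gives uncorrelated errors. Hence every conservative pair satisfies

$$\sum_iW_iP_iW_i^{\mathrm T}\le B. \tag{5}$$

The *$m$-fold problem* has the matrices $I_m\otimes P_i$ and $I_m\otimes Q_l$, the same list of sources, and arbitrary $H_\alpha$ with $mn$ columns. It describes, for example, $m$ identical coordinate axes. A pair is used in this problem as $I_m\otimes W_i$, $I_m\otimes B$. It is *replication-stable* if it is conservative for every $m\ge1$.

An efficient exact test for $m=1$ alone cannot be expected. For $T=0$ and one initial source per filter, all correlations are admissible. Conservativeness then means that an ellipsoid contains a sum of ellipsoids, which includes the NP-hard problem of bounding a convex quadratic form on a cube [18].

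## III. Analysis

Section III-A rewrites the filters in a convenient form. The bounds are constructed in Section III-B and shown to be complete in Section III-C. Section III-D applies them to fusion, and Section III-E treats random walks.

### A. Admissible Sensors

Let $S_{\alpha\beta}=\sum_{l\le\min(k_\alpha,k_\beta)}Q_l$. Fix a filter $i$ and let all indices run over $\mathcal A_i$. Put $H=\operatorname{blkdiag}(H_\alpha)$, let $\bar H$ be the block column of the $H_\alpha$, and let $\Sigma=H[S_{\alpha\beta}]H^{\mathrm T}+I$. The information matrix of the filter is $\bar H^{\mathrm T}\Sigma^{-1}\bar H$.

**Lemma 1.** *The information matrix is at most $Y_i$ if and only if*

$$H\,[P_i-S_{\alpha\beta}]_{\alpha,\beta\in\mathcal A_i}\,H^{\mathrm T}\le I. \tag{6}$$

*If it equals $Y_i$, then $e_i=P_i\sum_{\alpha\in\mathcal A_i}\varphi_{i\alpha}$, where the $\varphi_{i\alpha}$ are uniquely determined by*

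$$\rho_{i\alpha}=d_{k_\alpha}-\sum_{\beta\in\mathcal A_i}S_{\alpha\beta}\varphi_{i\beta}, \tag{7}$$

$$c_{i\alpha}=H_\alpha\rho_{i\alpha}+v_\alpha,\qquad \varphi_{i\alpha}=H_\alpha^{\mathrm T}c_{i\alpha}. \tag{8}$$

*Proof.* Condition (6) reads $\bar HP_i\bar H^{\mathrm T}\le\Sigma$. This inequality and $\bar H^{\mathrm T}\Sigma^{-1}\bar H\le Y_i$ are the two Schur complement tests for $\begin{bmatrix}\Sigma&\bar H\\\bar H^{\mathrm T}&Y_i\end{bmatrix}\ge0$. In stacked form, (7) and (8) say that $\Sigma c=Hd+v$. The Gauss–Markov error is $P_i\bar H^{\mathrm T}\Sigma^{-1}(Hd+v)=P_i\bar H^{\mathrm T}c$, q.e.d.

### B. Upper Bounds

Put $\nu=\sum_\alpha|G_\alpha|$. Regard $z=(w,(\varphi_{i\alpha}))\in\mathbb R^{n(T+\nu)}$ as a free vector, and define $\rho_{i\alpha}$ by (3) and (7). Let $\Phi_\alpha$ and $R_\alpha$ have the columns $\varphi_{j\alpha}$ and $\rho_{j\alpha}$, $j\in G_\alpha$. The matrices

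$$\gamma_\alpha=\Phi_\alpha^{\mathrm T}R_\alpha,\qquad \Gamma_i=\big[\Phi_\alpha^{\mathrm T}(P_i-S_{\alpha\beta})\Phi_\beta\big]_{\alpha,\beta\in\mathcal A_i}$$

are quadratic in $z$ and contain no sensor parameters.

The *multipliers* are symmetric matrices $\Theta_i$ of the size of $\Gamma_i$, square matrices $\mu_\alpha$ of order $|G_\alpha|$, and scalars $\omega_\alpha\ge0$. They satisfy

$$\Theta_i\ge0,\qquad \omega_\alpha=1\ \text{ for measurements},\qquad\sum_{\alpha\text{ initial}}\omega_\alpha\le1, \tag{9}$$

$$\Lambda_\alpha:=\begin{bmatrix}\mu_\alpha+\mu_\alpha^{\mathrm T}-\bar\Theta_\alpha&\mu_\alpha\mathbf 1\\ \mathbf 1^{\mathrm T}\mu_\alpha^{\mathrm T}&\omega_\alpha\end{bmatrix}\ge0,\qquad \bar\Theta_\alpha:=\sum_{i\in G_\alpha}[\Theta_i]_{\alpha\alpha}. \tag{10}$$

Define a symmetric matrix $\Psi$ and a matrix $L$ by

$$z^{\mathrm T}\Psi z=|w|^2+\sum_i\langle\Theta_i,\Gamma_i\rangle-2\sum_\alpha\langle\mu_\alpha,\gamma_\alpha\rangle,\qquad Lz=\sum_iW_iP_i\sum_{\alpha\in\mathcal A_i}\varphi_{i\alpha}.$$

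A pair $(W,B)$ is *certified* if some multipliers satisfy

$$\begin{bmatrix}\Psi&L^{\mathrm T}\\L&B\end{bmatrix}\ge0. \tag{11}$$

Conditions (9)–(11) are linear matrix inequalities jointly in $W$, $B$ and the multipliers.

**Theorem 1.** *For the family of Section II-C, any $W$ and any $B>0$, the following are equivalent.*

*(a) The pair $(W,(1+\varepsilon)B)$ is certified for every $\varepsilon>0$.*

*(b) The pair $(W,B)$ is replication-stable.*

*(c) The pair $(W,B)$ is conservative in the $m$-fold problem for some $m\ge m_0:=(\nu+1)\sqrt{N+2}$.*

The implication (b)⇒(c) is immediate. Both remaining implications use the following additivity. A vector $z$ of the $m$-fold problem is a list $z^1,\dots,z^m$ of vectors of the original problem. Each of $\Gamma_i$, $\gamma_\alpha$, $|w|^2$ and $|Lz|^2_{B^{-1}}$ is the sum of its values at the $z^l$.

*Proof of (a)⇒(b).* By additivity, the multipliers of a certified pair certify all its replications. It therefore suffices to prove that a certified pair is conservative, and then let $\varepsilon\to0$.

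Take admissible sensors and any values of the noises, and let $z$ solve (7)–(8). Let $C_\alpha$ have the columns $c_{j\alpha}$, and put $s_\alpha=C_\alpha^{\mathrm T}C_\alpha$. Then $\Phi_\alpha=H_\alpha^{\mathrm T}C_\alpha$ and $C_\alpha=H_\alpha R_\alpha+v_\alpha\mathbf 1^{\mathrm T}$. Congruence of (6) by $\operatorname{blkdiag}(C_\alpha)$ gives

$$\Gamma_i\le\operatorname{blkdiag}(s_\alpha:\alpha\in\mathcal A_i). \tag{12}$$

Moreover $s_\alpha-\gamma_\alpha=C_\alpha^{\mathrm T}v_\alpha\mathbf 1^{\mathrm T}$, and hence

$$0\le\operatorname{tr}\big([C_\alpha,-v_\alpha]\Lambda_\alpha[C_\alpha,-v_\alpha]^{\mathrm T}\big)=2\langle\mu_\alpha,\gamma_\alpha\rangle-\langle\bar\Theta_\alpha,s_\alpha\rangle+\omega_\alpha|v_\alpha|^2.$$

By (12), $\sum_i\langle\Theta_i,\Gamma_i\rangle\le\sum_\alpha\langle\bar\Theta_\alpha,s_\alpha\rangle$. Together with (11), this yields

$$\Big|\sum_iW_ie_i\Big|^2_{B^{-1}}=|Lz|^2_{B^{-1}}\le z^{\mathrm T}\Psi z\le|w|^2+\sum_\alpha\omega_\alpha|v_\alpha|^2.$$

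Any joint covariance of the initial noises is realised by $v_\alpha=O_\alpha\zeta$, with $\zeta$ white and $O_\alpha O_\alpha^{\mathrm T}=I$. Their contribution to the last sum is then at most $|\zeta|^2$ by (9). Criterion (1) applies, q.e.d.

### C. Completeness of the Bounds

*Proof of (c)⇒(a).* Assume (c), and suppose that $(W,B')$ with $B'=(1+\varepsilon)B$ is not certified. Sensors that contradict (c) are constructed in four steps.

*Step 1: one vector defeats all multipliers in a compact set.* Let $\mathcal C$ consist of the multipliers that satisfy (9) and the stronger condition

$$\Lambda_\alpha\ge\operatorname{blkdiag}(\varepsilon\mu_\alpha\mu_\alpha^{\mathrm T},0). \tag{13}$$

This set is convex. It is compact, because $\varepsilon\mu_\alpha\mu_\alpha^{\mathrm T}+\bar\Theta_\alpha\le\mu_\alpha+\mu_\alpha^{\mathrm T}$ bounds $\mu_\alpha$ and the diagonal blocks of each $\Theta_i\ge0$. Inequality (13) is strict for $\Theta_i=0$, $\mu_\alpha=\delta I$ with small $\delta>0$, and $\omega_\alpha=1/N$ at the initial sources.

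The smallest eigenvalue of $\Psi-L^{\mathrm T}B'^{-1}L$ is negative throughout $\mathcal C$. The minimax theorem on $\mathcal C\times\{Z\ge0:\operatorname{tr}Z=1\}$ gives one $Z\ge0$ such that $\langle\Psi-L^{\mathrm T}B'^{-1}L,Z\rangle<0$ throughout $\mathcal C$.

This expression depends on $Z$ through $h\le N\nu(\nu+1)/2+\nu^2+1$ linear functionals. They correspond to the entries of $\Gamma_i$ and $\gamma_\alpha$ and to $|w|^2-|Lz|^2_{B'^{-1}}$. If $h$ linear equations have a positive semi-definite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le h$ [16]. Since $2h\le m_0^2$, it can be assumed that $Z=\sum_{l=1}^mz^l(z^l)^{\mathrm T}$.

The list $(z^l)$ is a vector $z$ of the $m$-fold problem, to which all symbols refer from now on. It satisfies

$$\tau:=\max_{\mathcal C}\Big(\sum_i\langle\Theta_i,\Gamma_i\rangle-2\sum_\alpha\langle\mu_\alpha,\gamma_\alpha\rangle\Big)<|Lz|^2_{B'^{-1}}-|w|^2.$$

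*Step 2: duality.* By strict feasibility, the constraints (13) have optimal Lagrange multipliers

$$\begin{bmatrix}s_\alpha&-p_\alpha\\-p_\alpha^{\mathrm T}&r_\alpha\end{bmatrix}\ge0.$$

Put $\Delta_\alpha=s_\alpha-\gamma_\alpha-p_\alpha\mathbf 1^{\mathrm T}$. Then $\tau$ is the supremum, subject only to (9), of

$$\sum_i\big\langle\Theta_i,\Gamma_i-\operatorname{blkdiag}(s_\alpha)\big\rangle+\sum_\alpha\Big(2\langle\mu_\alpha,\Delta_\alpha\rangle-\varepsilon|\mu_\alpha|^2_{s_\alpha}+\omega_\alpha r_\alpha\Big).$$

The supremum is finite. Hence (12) holds and the columns of $\Delta_\alpha$ lie in the range of $s_\alpha$. Let $r_*$ be the largest $r_\alpha$ of an initial source, or zero if there is none. Evaluating the supremum gives

$$|w|^2+r_*+\sum_{\alpha\text{ meas.}}r_\alpha+\frac1\varepsilon\sum_\alpha|\Delta_\alpha|^2_{s_\alpha^+}<|Lz|^2_{B'^{-1}}, \tag{14}$$

where $s_\alpha^+$ is the pseudoinverse.

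Add $\delta I$ to each $s_\alpha$, and thus to each $\Delta_\alpha$. By the range condition, the left side of (14) tends to its former value as $\delta\downarrow0$. So (12) and (14) can be assumed to hold with $s_\alpha>0$.

*Step 3: the sensors.* Define

$$H_\alpha=s_\alpha^{-1/2}\Phi_\alpha^{\mathrm T},\quad C_\alpha=s_\alpha^{1/2},\quad \bar v_\alpha=s_\alpha^{-1/2}p_\alpha,\quad \tilde V_\alpha=(\varepsilon s_\alpha)^{-1/2}\Delta_\alpha.$$

Then $|\bar v_\alpha|^2\le r_\alpha$ and

$$\Phi_\alpha=H_\alpha^{\mathrm T}C_\alpha,\qquad C_\alpha=H_\alpha R_\alpha+\bar v_\alpha\mathbf 1^{\mathrm T}+\sqrt\varepsilon\,\tilde V_\alpha. \tag{15}$$

For these sensors, (12) is equivalent to (6). Filter $i$ therefore has an information matrix $Y_i'\le Y_i$.

Append the rows $(Y_i-Y_i')^{1/2}$ to its private measurement of age zero. Since $d_0=0$, the information becomes exactly $Y_i$, so the sensors are admissible. Since $R_\alpha=0$ at age zero, (15) remains true when zeros are appended to $C_\alpha$, $\bar v_\alpha$ and $\tilde V_\alpha$.

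For the initial sources, put $u_\alpha=\bar v_\alpha/\sqrt{r_*}$, or $u_\alpha=0$ if $r_*=0$. Correlate their noises by

$$v_\alpha=u_\alpha\zeta_0+(I-u_\alpha u_\alpha^{\mathrm T})^{1/2}\zeta_\alpha,$$

where $\zeta=(\zeta_0,(\zeta_\alpha))$ is white. The values $\bar v_\alpha$ arise from $\zeta_0=\sqrt{r_*}$ and $\zeta_\alpha=0$.

*Step 4: the contradiction.* Keep the filter gains, but feed filter $j$ with $y_\alpha+\sqrt\varepsilon\,\tilde v_{j\alpha}$. The extra noises are white and uncorrelated with each other and with all other noises.

Since $\Sigma\ge I$, the extra error of filter $j$ has covariance $\varepsilon P_j\bar H^{\mathrm T}\Sigma^{-2}\bar HP_j\le\varepsilon P_j$. By (c) and (5), the covariance of $\sum_iW_ie_i$ is at most $B+\varepsilon B=B'$.

Now give the noises the values $w$, $\bar v_\alpha$ and the columns of $\tilde V_\alpha$. By (15) and Lemma 1, $\sum_iW_ie_i=Lz$. The squared norm of the underlying white vector is at most the left side of (14). This contradicts (1), q.e.d.

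### D. Linear Fusion

The proposed rule is the semidefinite program

$$\text{minimise }\operatorname{tr}B\quad\text{subject to (9)–(11) and }\sum_iW_i=I. \tag{16}$$

**Corollary 1.** *The infimum of (16) is the least trace of a replication-stable fusion. In particular, it does not exceed the trace of any CI bound. For $m\ge m_0$, $m$ times this infimum is the least trace of any conservative fusion in the $m$-fold problem, including those that mix the copies.*

*Proof.* The first two claims follow from Theorem 1. The conservative fusions of the $m$-fold problem form a closed convex set. The set is invariant under conjugation of $W_i$ and $B$ by $O\otimes I_n$ with $O$ orthogonal. Averaging over $O$ preserves the trace and produces a pair of the form $I_m\otimes W_i$, $I_m\otimes B$. Theorem 1 applies to this pair, q.e.d.

Some improvement of CI is available without solving (16). It needs only the last process noise covariance, and measurements may be shared in any pattern.

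**Proposition 1.** *Let $T\ge1$ and $Q_1>0$, and let no initial source have age zero. With the CI weights (2), the fused covariance is at most*

$$B_\omega-B_\omega\Big[\sum_{i<j}\omega_i\omega_j(Y_i-Y_j)(Q_1^{-1}+Y_i+Y_j)^{-1}(Y_i-Y_j)\Big]B_\omega. \tag{17}$$

*Proof.* Fix $u$, and put $a=B_\omega u$ and $\xi_i=a^{\mathrm T}Y_ie_i$. The fused variance in the direction $u$ is

$$\operatorname{var}\sum_i\omega_i\xi_i=u^{\mathrm T}B_\omega u-\sum_{i<j}\omega_i\omega_j\operatorname{var}(\xi_i-\xi_j).$$

Let $Y_i^-$ be the information of filter $i$ before the updates of age zero. In $Y_ie_i$, the coefficient of $d_1$ is $Y_i^-$. The coefficient of a received noise $v_\alpha$ of age zero is $H_\alpha^{\mathrm T}$.

Let $J_{ij}$ be the sum of $H_\alpha^{\mathrm T}H_\alpha$ over the sources of age zero that reach $i$ but not $j$. Then $0\le J_{ij}\le Y_i$, so $J_{ij}\ge J_{ij}P_iJ_{ij}$. Therefore

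$$\operatorname{var}(\xi_i-\xi_j)\ge|(Y_i^--Y_j^-)a|^2_{Q_1}+|J_{ij}a|^2_{P_i}+|J_{ji}a|^2_{P_j}.$$

Since $Y_i-Y_j=Y_i^--Y_j^-+J_{ij}-J_{ji}$, the Cauchy–Schwarz inequality bounds the right side from below by $|(Y_i-Y_j)a|^2_{(Q_1^{-1}+Y_i+Y_j)^{-1}}$, q.e.d.

For $N=2$, positive weights and nonsingular $P_1-P_2$, the bound (17) is strictly smaller than the CI bound in every direction.

### E. Random Walks

The *random-walk case* means that $T\ge1$, that $Q_k=Q>0$ for all $k$, and that all sources are private. Each filter has an initial source of age $T$ and a measurement source of every smaller age. In the proofs, the coordinates are chosen so that $Q=I$.

Consider one filter, with error $e$ and covariance $P$. For a vector $u$, the error $u^{\mathrm T}e$ has three uncorrelated parts. They are the process noise part $\sum_{k=1}^Tg_k^{\mathrm T}w_k$, the measurement noise part, and the initial part, whose variance is denoted by $V$. Put $a=Pu$, $K_t=(P+tI)^{-1}$, and $g_k=0$ for $k>T$.

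**Lemma 2.** *In the random-walk case with $Q=I$, for any sensors and $t=1,\dots,T$,*

$$\sum_{k=1}^T|g_k|_P^2+TV\le|a|^2, \tag{18}$$

$$\sum_{t\le k<2t}|g_k|^2_{P+tI}\le8t\,|a|^2_{K_t},\qquad V\le2|a|^2_{K_T}. \tag{19}$$

*Proof.* By continuity, the initial information can be assumed nonsingular. Let $P^{(k)}$ be the filter covariance after the data of age $k$. The Kalman error recursion gives

$$g_k=(P^{(k)}+I)^{-1}b_{k-1},\qquad b_k=P^{(k)}g_k,\qquad g_0=u.$$

Thus $b_0=a$ and $b_{k-1}=b_k+g_k$. Put $V_k=g_k^{\mathrm T}b_k\ge0$ and $U_k=V_k+|g_k|^2$, so that $V_T=V$. From $P^{(k-1)}\le P^{(k)}+I$ it follows that $U_k\le V_{k-1}$ and $P\le P^{(k)}+kI$. Consequently $U_k$ is non-increasing, $U_k\le|a|^2_{P^{-1}}$, and

$$V+\sum_{l\ge k}|g_l|^2\le U_k,\qquad|g_k|_P^2\le V_k+k|g_k|^2. \tag{20}$$

Next, $|b_{k-1}|^2-|b_k|^2=V_k+U_k$, so $\sum_{k\ge1}(V_k+U_k)\le|a|^2$. Summing both inequalities of (20) over $k$ proves (18).

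The same sum gives $U_t\le|a|^2/t$. For fixed sensors, $U_t$ is a positive semi-definite quadratic form in $a$. Split $a=Py+ty$ with $y=K_ta$, and apply one of the two bounds on $U_t$ to each part. This gives

$$U_t\le2\big(|y|_P^2+t|y|^2\big)=2|a|^2_{K_t}.$$

By (20), the sum in (19) is at most $tU_t+3tU_t$, and $V\le U_T$, q.e.d.

**Proposition 2.** *In the random-walk case, let $\kappa_i\ge1$ and $\lambda_i\ge0$ satisfy*

$$\sum_i(\kappa_iQ+\lambda_iP_i)^{-1}\le Q^{-1},\qquad\sum_i(\kappa_i+\lambda_iT)^{-1}\le1. \tag{21}$$

*Then every admissible joint covariance satisfies*

$$\mathbf P\le\operatorname{blkdiag}\big(\kappa_iP_i+\lambda_iP_iQ^{-1}P_i\big). \tag{22}$$

*Proof.* Decompose each $u_i^{\mathrm T}e_i$ as above, with coefficients $g_{ik}$ and initial variance $V^{(i)}$. By (21) and the Cauchy–Schwarz inequality,

$$\Big|\sum_ig_{ik}\Big|^2\le\sum_i|g_{ik}|^2_{\kappa_iI+\lambda_iP_i},\qquad\Big(\sum_i\sqrt{V^{(i)}}\Big)^2\le\sum_i(\kappa_i+\lambda_iT)V^{(i)}.$$

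The measurement noise parts are mutually uncorrelated and $\kappa_i\ge1$. Hence (18) gives $\operatorname{var}\sum_iu_i^{\mathrm T}e_i\le\sum_i\big(\kappa_i|u_i|^2_{P_i}+\lambda_i|P_iu_i|^2\big)$, q.e.d.

The choice $\lambda_i=0$ returns CI. The first condition in (21) divides $Q^{-1}$ among the filters, as the federated filter [12] does. Here the shares are matrices and the local filters are left unchanged.

It remains to compare (16) with fusions that need not be replication-stable.

**Theorem 2.** *In the random-walk case, if $(W,B)$ is conservative for $m=1$, then $(W,\,93\log_2(2T)\,B)$ is replication-stable. Hence the infimum of (16) is at most $93\log_2(2T)$ times the trace of any conservative fusion bound.*

*Proof.* Write $K_{it}=(P_i+tI)^{-1}$. For a vector or matrix $u$, put $a_i=P_iW_i^{\mathrm T}u$.

First, $B$ is tested on simple sensors with $m=1$. Fix $1\le t\le T$ and $0\le D_i\le K_{it}$. Give filter $i$ a sensor of age $t$ with $H_\alpha^{\mathrm T}H_\alpha=D_i(I-tD_i)^{-1}$, which contributes the information $D_i$. Supply the remaining $Y_i-D_i$ at age zero. Then $Y_ie_i$ is the sum of $D_id_t$, a noise of age $t$ with covariance $D_i-tD_i^2$, and a noise of age zero. For vectors $u$, conservativeness implies

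$$\sqrt t\,\Big|\sum_iD_ia_i\Big|\le|u|_B.$$

Given a vector $y$, choose a symmetric orthogonal $O_i$ that maps the direction of $K_{it}^{1/2}a_i$ to that of $K_{it}^{1/2}y$. Use the two choices $D_i=\frac12K_{it}^{1/2}(I\pm O_i)K_{it}^{1/2}$, subtract the resulting sums, and take the inner product with $y$. This gives the first of the inequalities

$$\sqrt t\sum_i|a_i|_{K_{it}}|y|_{K_{it}}\le2|u|_B|y|,\qquad\sum_i|a_i|_{K_{iT}}\le2|u|_B. \tag{23}$$

For the second, take $t=T$ and $D_i=K_{iT}/2$, so that $D_i-TD_i^2\ge K_{iT}/4$. Then make the initial parts of the scalars $a_i^{\mathrm T}Y_ie_i$ perfectly correlated.

Next, (23) is extended to matrices. Concavity of the square root, applied in principal axes, shows that a centred Gaussian vector satisfies $\mathrm E|\xi|\ge\sqrt{2/\pi}\,(\mathrm E|\xi|^2)^{1/2}$. For matrices $u$ and $y$, apply (23) to $u\xi$ and $y\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors. Taking expectations gives

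$$\sqrt t\sum_i|a_i|_{K_{it}}|y|_{K_{it}}\le\pi|u|_B|y|,\qquad\sum_i|a_i|_{K_{iT}}\le\sqrt{2\pi}\,|u|_B. \tag{24}$$

Finally, take any admissible sensors of the $m$-fold problem, and write its vectors as matrices with $m$ columns. Fix a direction $u$ with $|u|_B=1$. Apply Lemma 2 to filter $i$ in the direction $W_i^{\mathrm T}u$. Let $y$ be the horizontal concatenation of the matrices $\sum_ig_{ik}$ for $t\le k<2t$. The Cauchy–Schwarz inequality, (19) and (24) give

$$|y|^2\le\sqrt{8t}\sum_i|a_i|_{K_{it}}|y|_{K_{it}}\le\sqrt8\,\pi|y|.$$

The process noise of these ages thus contributes at most $8\pi^2$ to the variance. At most $\log_2(2T)$ such blocks, with $t=1,2,4,\dots$, cover the horizon.

The initial parts contribute at most $4\pi$, by (19) and (24). The measurement noises contribute at most $1$, by (5). Since $8\pi^2+4\pi+1<93$, the claim follows, q.e.d.

## IV. Illustration

Section IV-A solves the static common information problem explicitly. Section IV-B measures the gain for common noise.

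### A. Common Information

Let $T=0$, with one private measurement per filter, one measurement shared by all, and no initial source. This is the assumption of ICI for $N$ estimates.

**Corollary 2.** *In this setting, $B$ is the bound of some replication-stable fusion if and only if*

$$B^{-1}\le\sum_iY_i-\Big(N-\sum_i\tau_i\Big)^2\Big(\sum_i(1-2\tau_i+\theta_i)P_i\Big)^{-1} \tag{25}$$

*for some scalars with $\tau_i^2\le\theta_i$ and $\sum_i\theta_i\le1$.*

*Proof.* Here $\gamma_\alpha=0$. Restrict $z$ so that all columns $\varphi_{j\alpha}$ of the shared source equal one vector $\psi$, as they do in (8). Denote the private vectors by $\varphi_i$, put $e_i=P_i(\psi+\varphi_i)$, and define

$$f=\sum_i\big(\theta_i|\psi|^2_{P_i}+2\tau_i\psi^{\mathrm T}P_i\varphi_i+|\varphi_i|^2_{P_i}\big).$$

For fixed $e=(e_i)$, the minimum of $f$ over $\psi$ is a quadratic form $e^{\mathrm T}\Xi e$ with $\Xi\ge0$. With $E=\mathbf 1\otimes I_n$, completing the square shows that $E^{\mathrm T}\Xi E$ is the right side of (25).

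Testing (10) on the vector $(\mathbf 1,-1)$ gives $\mathbf 1^{\mathrm T}\bar\Theta_\alpha\mathbf 1\le1$. Thus any multipliers give $z^{\mathrm T}\Psi z\le f$ for some scalars of the stated kind. These scalars range over a compact set. By Theorem 1, a replication-stable fusion therefore satisfies $W^{\mathrm T}B^{-1}W\le\Xi$ for some of them. Since $WE=I$, (25) follows.

Conversely, (12) gives $e^{\mathrm T}\Xi e\le f\le\sum_\alpha|v_\alpha|^2$ in every dimension. Under (25), the weight $W=(E^{\mathrm T}\Xi E)^{-1}E^{\mathrm T}\Xi$ satisfies $W^{\mathrm T}B^{-1}W\le\Xi$. Criterion (1) applies, q.e.d.

For $N=2$, the choice $\tau_i=\theta_i$ with $\theta_1+\theta_2=1$ gives the ICI bounds.

### B. Common Noise

The example of [1] is

$$P_1=\begin{bmatrix}9&3\\3&4\end{bmatrix},\qquad P_2=\begin{bmatrix}4&-3\\-3&9\end{bmatrix}=27P_1^{-1}.$$

The fused bounds below are multiples of $I$. The first two rows use $\omega_i=1/2$. The last uses (22) with $\kappa_i=1$ and $\lambda_i=q/\sqrt{27}$.

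| Knowledge | Fused bound |
|---|---|
| None, or unknown common noise [1] | $54/13\approx4.15$ |
| Last step only, $Q_1=I$, by (17) | $54/13-1647/6760\approx3.91$ |
| Random-walk case, $Q=qI$, $qT\ge\sqrt{27}$ | $(13/27-1/\sqrt{27})^{-1}\approx3.46$ |

The gain can grow linearly with the number of filters. Let $n=N$ and $0<\delta\le1$. Let $P_i$ be diagonal, with $1$ in position $i$ and $2N/\delta^2$ elsewhere. Consider the random-walk case with $Q=qI$ and $qT\ge N/\delta$.

The values $\kappa_i=1$ and $\lambda_i=\delta q$ satisfy (21), because $1/(1+\delta)+\delta/2\le1$ and $N\le1+\delta qT$. Let $W_i$ be the projector onto coordinate $i$. Then (22) gives the replication-stable bound $(1+\delta)I$, whose trace is $(1+\delta)N$.

Under unknown common noise, the matrix $X=\sigma\sigma^{\mathrm T}/(1+\delta)$ is admissible for every $\sigma\in\{-1,1\}^N$. Every fused covariance is at least $X$, so any conservative fusion bound satisfies $\sigma^{\mathrm T}B^{-1}\sigma\le1+\delta$. Averaging over $\sigma$ gives $\operatorname{tr}B^{-1}\le1+\delta$, and hence $\operatorname{tr}B\ge N^2/(1+\delta)$.

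The proposed rule therefore improves every such fusion, CI included, by a factor of at least $N/(1+\delta)^2$ in trace. A factor above $N$ is impossible. Indeed, (5) implies $B\ge(\sum_iY_i)^{-1}$ for every conservative fusion, and $N(\sum_iY_i)^{-1}$ is a CI bound.

## V. Summary

Common noise and common information have been combined in one admissible family, generated by exact Kalman filters with known invertible dynamics and unknown sensors. Its replication-stable weights and bounds are described, up to closure, by linear matrix inequalities. The resulting fusion is never worse than CI in trace and can be nearly $N$ times better. It is optimal among all conservative linear fusions when the problem consists of sufficiently many identical copies.

For a single copy, the rule is always conservative. Its near-optimality has been proved only for random walks without shared measurements, and the factor in Theorem 2 is not claimed to be sharp.
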